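# Relaxed degrees of conditional dependence: Approximate Bayesian networks for data-based measures obeying the semi-graphoid inequalities up to constants

Claude

*Autonomous unpublished manuscript*

**Keywords:** Approximate independence; Bayesian networks; Semi-graphoids; Mutual information; Information spectrum; Multi-valued dependencies

## Abstract

A Bayesian network learnt from data satisfies its local independence statements only approximately. Ślęzak showed that the sum of the local errors $\varepsilon_i$ bounds the degree of dependence of every $d$-separation statement, provided that the degrees obey quantitative semi-graphoid inequalities. We allow constant factors in these inequalities. For functions given on one fixed set of attributes, a loss exponential in the number of attributes is then unavoidable. We prove that this loss disappears for *data-based* measures: those that are defined on all finite data tables, depend only on joint frequencies up to renaming of values, and vanish under exact independence. If contraction holds with factor $K\ge1$ and the other inequalities with factor $M\ge K$, then every independence of the fitted network, graphical or not, has degree at most $M^{65}(\sum_i\varepsilon_i^s)^{1/s}$, where $s=1/(1+\log_2K)$. Over this class of measures, the bound is optimal up to the factor $M^{65}$. The proof shows that each such measure is determined, up to a constant factor, by the distribution of pointwise conditional mutual information. A case study treats distance-based, tail-sensitive and occurrence-based measures.

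## 1. Introduction

Conditional independence (CI) expresses that some attributes become irrelevant to others once further attributes are known. It underlies feature selection, the embedded multi-valued dependencies (EMVDs) of databases, and Bayesian networks (BNs) [11]. A BN stores one local CI statement per node of a directed acyclic graph (DAG), and further statements are read off by $d$-separation. Verma and Pearl [15] showed that this reading needs only the semi-graphoid rules: symmetry, decomposition, weak union and contraction.

Data rarely satisfy a CI statement exactly, so one works with degrees of conditional dependence (CD-degrees). Ślęzak proved that $d$-separation remains approximately sound for degrees derived from polymatroids, such as conditional mutual information. The main theorem of [13] extends this to degrees that obey only generalized semi-graphoid properties. Later, Kenig and Suciu [9] studied approximate implication in general. Kenig [8] proved for polymatroids that the sum of the local errors bounds every $d$-separation statement, and gave examples of equality. For particular divergences, related subadditivity inequalities compare two BNs on the same DAG [3,4].

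The soundness results use inequalities with coefficient one. This is a fragile requirement. The total variation distance from independence, for instance, satisfies weak union with a factor of two but not with a factor of one. The inductive proof pays such a factor at every node. We show that no better derivation within the given attributes avoids an exponential loss (Proposition 1).

The main contribution of this paper (Theorem 2) removes that loss for every measure that is computed from the frequencies in an arbitrary data table, ignores the names of values, vanishes under exact CI, and obeys the four inequalities up to constants. No formula, continuity or additivity is assumed. For such measures:

- Constant factors in symmetry, decomposition and weak union cost only a constant, whatever the size of the network.
- A factor $K$ in contraction costs a further $n^{\log_2K}$ on $n$ attributes, and this exponent is optimal.
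- The bound covers every independence of the fitted network, including context-specific ones and those between derived attributes.

The relaxed inequalities are also necessary. A data-based measure that violates them admits no bound linear in the local errors, even on four attributes (Proposition 3).

The proof leaves the given table and works with auxiliary ones. Its key step (Theorem 3) says that the inequalities force a measure to depend, up to a constant, only on what Han [7] calls the information spectrum. Several tools are borrowed. Splitting a rational distribution into equally likely cases is classical in axiomatic characterizations of entropy [2]. Our auxiliary attributes are finite, exact relatives of the functional representation lemma [5] and the likelihood encoder [14]. The exponent $s$ is that of the Aoki–Rolewicz theorem [1,12], and we reach it through the Gilbert–Moore code [6].

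Section 2 recalls approximate BNs. Section 3 states the main result, and Sections 4 and 5 prove it. Section 6 deals with optimality. Section 7 contains the case study, and Section 8 concludes.

## 2. Approximate Bayesian networks on a fixed set of attributes

Let $A=\{a_1,\dots,a_n\}$, and let $D$ be a DAG on $A$ whose edges go from lower to higher indices. Let $\pi_i$ be the set of parents of $a_i$, and put $\rho_i=\{a_1,\dots,a_{i-1}\}\setminus\pi_i$. We write $XY$ for a union of sets or a tuple of attributes.

We use three standard facts [10,11,15]:

- $Z$ $d$-separates $X$ from $Y$ if and only if it separates them in the moral graph of the smallest ancestral set containing $XYZ$. The moral graph makes each family $a_i\pi_i$ a clique.
- The $d$-separation statements form a semi-graphoid.
- They hold in every distribution that factorizes according to $D$.

**Definition 1.** Let $1\le K\le M$. A function $F(X;Y|Z)\in[0,\infty]$ with $F(X;\emptyset|Z)=0$ satisfies the *$(M,K)$-inequalities* if

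$$F(Y;X|Z)\le M\,F(X;Y|Z),\tag{S}$$

$$F(X;W|Z)\le M\,F(X;YW|Z),\tag{D}$$

$$F(X;Y|ZW)\le M\,F(X;YW|Z),\tag{W}$$

$$F(X;YW|Z)\le K\,[F(X;W|Z)+F(X;Y|ZW)].\tag{C}$$

The *local errors* of $D$ are $\varepsilon_i=F(a_i;\rho_i|\pi_i)$.

In this section the arguments are pairwise disjoint subsets of $A$. The case $M=1$ of the next theorem is the soundness theorem of [13], in our notation.¹ The general case merely tracks constants through the induction of [15].

**Theorem 1.** *If $F$ satisfies the $(M,K)$-inequalities and $Z$ $d$-separates $X$ from $Y$, then $F(X;Y|Z)\le M^{4n+6}\sum_i\varepsilon_i$.*

**Proof.** By the moral graph criterion, the smallest ancestral set containing $XYZ$ splits into $X'\supseteq X$, $Y'\supseteq Y$ and $Z$, so that each of its families misses $X'$ or $Y'$. Let a subscript $i$ on these three sets denote intersection with $\{a_1,\dots,a_i\}$. Put $f_i=F(X'_i;Y'_i|Z_i)$. Then $f_0=0$, and $f_i=f_{i-1}$ when $a_i\notin X'Y'Z$.

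Suppose that $a_i\in X'Y'Z$ and that its family misses $X'$. Then (D), (W) and (S) give
$$F(X'_{i-1};a_i|Y'_{i-1}Z_{i-1})\le M^3\varepsilon_i.$$
Apply (C), followed by (W) if $a_i\in Z$. If the family misses $Y'$ instead, also use (S) before and after. In both cases $f_i\le M^4f_{i-1}+M^6\varepsilon_i$, so $f_n\le M^{4n+2}\sum_i\varepsilon_i$. Two uses each of (D) and (S) finish the proof. □

¹ Only the opening pages of [13] were available to us. The formulation follows the description given there, and the proof is included so that nothing depends on the original wording.

An exponential factor is unavoidable here, even if only weak union is relaxed.

**Proposition 1.** *For all $M\ge1$ and $n\ge2$ there are a DAG on $n$ attributes and a finite-valued $F$ satisfying the $(M,1)$-inequalities, such that $\sum_i\varepsilon_i=1$ and some $d$-separation statement has degree $M^{n-2}$.*

**Proof.** Take attributes $x,y,z_1,\dots,z_m$ in this order, with $m=n-2$. The first two have no parents. The parents of $z_i$ are $z_1,\dots,z_{i-1}$, together with $x$ for odd $i$ and $y$ for even $i$.

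Call $(X;Y|Z)$ *crossing* if one of $x,y$ lies in $X$ and the other in $Y$. Put $F=M^m$ on triples that are not $d$-separated. On $d$-separated triples, put $F=M^{|Z|}$ if they are crossing and $F=0$ otherwise.

Suppose that a crossing triple has $z_j\notin Z$ and $z_k\in XYZ$ for some $k>j$. In the relevant moral graph, $z_j$ is adjacent to one of $x,y$ as a child, and to the other as a co-parent of $z_{j+1}$. So the triple is not $d$-separated. Hence a $d$-separated crossing triple has at most one $z_j$ in $XY$.

Symmetry is clear. The other inequalities are trivial if a triple on the right is not $d$-separated, so we may assume that all triples involved are $d$-separated, and that the one on the left is crossing. In (D) the two degrees are then equal. In (W) we have $|W|\le1$, so they differ by a factor of at most $M$. In (C), one triple on the right is crossing and its condition contains $Z$.

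The only nonzero local error is $F(y;x|\emptyset)=1$. Since $x$ and $y$ have no common child, $(x;y|z_1\dots z_m)$ is $d$-separated. Its degree is $M^m$. □

## 3. Data-based degrees of conditional dependence

A *data table* is a finite nonempty set of equally weighted records, and an *attribute* is any function of a record. Attributes are thus finitely-valued random variables with a rational joint distribution $p$, and every such distribution comes from a table. Tuples of attributes are attributes, and $\emptyset$ is a constant. We write $X\perp Y|Z$ for exact probabilistic CI.

**Definition 2.** A *data-based measure* assigns a value $F(X;Y|Z)\in[0,\infty]$ to every triple of attributes of every table, so that:

1. The value depends only on the joint distribution, and is unchanged by one-to-one renaming of the occurring values of $X$, of $Y$ or of $Z$.
2. The value is zero whenever $X\perp Y|Z$.

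For such a measure, the $(M,K)$-inequalities are required for all attributes $X,Y,Z,W$ of all tables. Conditional mutual information and the indicator of a violated EMVD are examples with $M=1$. Section 7 gives examples with $M>1$.

Consider a table with attributes $a_1,\dots,a_n$ and a DAG $D$. Let $\Omega$ be the product of the value sets. A *fitted distribution* on $\Omega$ is $q=\prod_iq_i(a_i|\pi_i)$. Here $q_i(a_i|\pi_i)=p(a_i|\pi_i)$ for those values of $\pi_i$ that occur in the table, and $q_i(\cdot|\pi_i)$ is an arbitrary rational distribution for the others. We have $p\ll q$, that is, $q$ is positive wherever $p$ is.

**Theorem 2.** *Let $F$ be a data-based measure satisfying the $(M,K)$-inequalities, and put $s=1/(1+\log_2K)$. Take any table, any DAG $D$ on its attributes $a_1,\dots,a_n$, and a fitted distribution $q$. Let $X,Y,Z$ be functions on $\Omega$ such that $X\perp Y|Z$ under $q$. Then, in the table,*

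$$F(X;Y|Z)\;\le\;M^{65}\Big(\sum_{i=1}^n\varepsilon_i^{\,s}\Big)^{1/s}\;\le\;M^{65}\,n^{\log_2K}\sum_{i=1}^n\varepsilon_i.\tag{1}$$

*In particular, (1) holds for every $d$-separation statement of $D$.*

For $M=1$ this is the additive bound of Theorem 1, extended to non-graphical statements. That extension is immediate from relative entropy in the case of mutual information, and here it follows from the inequalities alone. For $K=1$ and any $M$, the loss does not depend on $n$.

Theorem 2 does not apply to functions given only on the subsets of one set $A$. Proposition 1 shows that it is false for them.

## 4. The spectrum of a statement

For a triple $(X;Y|Z)$ and values with $p(xz)p(yz)>0$, put
$$\ell(x,y,z)=\frac{p(y|xz)}{p(y|z)}=\frac{p(x|yz)}{p(x|z)}.$$
The *spectrum* of the triple is the distribution of $\ell(X,Y,Z)$ under $p$. Conditional mutual information is the mean of $\log\ell$.

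**Theorem 3.** *Let $F$ be a data-based measure satisfying the $(M,K)$-inequalities. If two triples $\sigma$ and $\tau$, possibly from different tables, have the same spectrum, then $F(\sigma)\le M^{20}F(\tau)$. In particular, if $M=1$ then $F$ is a function of the spectrum.*

Fix such an $F$ for this section and the next. Write $\sigma\sim_m\tau$ if each of $F(\sigma)$ and $F(\tau)$ is at most $M^m$ times the other.

**Lemma 1.**

*(a) $(X;Y|Z)\sim_1(Y;X|Z)$.*

*(b) If $X\perp W|Z$, then $(X;YW|Z)\sim_1(X;Y|ZW)$.*

*(c) If $W$ is a function of $Y$ and $X\perp Y|ZW$, then $(X;Y|Z)\sim_1(X;W|Z)$.*

**Proof.** Part (a) is (S). Part (b) follows from (W) and from (C), whose first term vanishes. In (c), $YW$ is a renaming of $Y$. Use (D) and (C), whose second term vanishes. □

Let $\nu$ be a distribution such that all $N\nu(t)$ are integers. An *$N$-arrangement of $\nu$* is a sequence of length $N$ in which each $t$ occurs $N\nu(t)$ times. A *random* arrangement is one chosen uniformly. Each of its entries has distribution $\nu$. Applying one function to all its entries gives a random arrangement of the image of $\nu$, because the counts are fixed and the distribution is invariant under permutations.

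**Lemma 2.** *Consider a triple $(X;Y|Z)$ and a positive integer $N$ such that all $Np(y|z)$ are integers. For $p(xz)>0$, let $\nu_{xz}$ be the distribution of $\ell(x,y,z)$ when $y$ is drawn from $p(\cdot|z)$. There are attributes $J\in\{1,\dots,N\}$ and $V=(V_1,\dots,V_N)$ of some table such that:*

1. *$(X;Y|Z)\sim_5(J;V|\emptyset)$.*
2. *$V$ is distributed as follows: draw $(x,z)$ from $p$, then take a random $N$-arrangement of $\nu_{xz}$.*
3. *$J$ is uniform, and $\Pr(J=j\,|\,V)=V_j/N$.*

**Proof.** Given $(X,Y,Z)=(x,y,z)$, draw a random $N$-arrangement $G$ of the distribution $p(\cdot|z)$ of $Y$. Then draw $J$ uniformly among the positions at which $G$ has the value $y$. All probabilities are rational. By construction,
$$Y=G_J,\qquad X\perp JG\,|\,ZY.$$

Let $m_z$ be the number of arrangements of $p(\cdot|z)$. For any such arrangement $g$,
$$\Pr(x,z,g,j)=p(xz)\,p(g_j|xz)\cdot\frac1{m_z}\cdot\frac1{Np(g_j|z)}=\frac{p(xz)}{m_z}\cdot\frac{\ell(x,g_j,z)}N.\tag{2}$$

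Since $\sum_j\ell(x,g_j,z)=N$, summing (2) over $j$ gives $p(xz)/m_z$. Hence $X\perp G|Z$.

Since $\sum_xp(x|z)\ell(x,y,z)=1$, summing (2) over $x$ gives $p(z)/(m_zN)$. Hence $J$ is uniform and independent of $ZG$.

Put $V_j=\ell(X,G_j,Z)$. By (2), $\Pr(J=j\,|\,XZG)=V_j/N$. This gives assertion 3 and $J\perp XZG\,|\,V$. Given $(x,z)$, the sequence $G$ is a random arrangement of $p(\cdot|z)$, which gives assertion 2. Finally, parts (c), (b), (a), (b), (c) of Lemma 1 yield, in this order,
$$(X;Y|Z)\sim_1(X;JG|Z)\sim_1(X;J|ZG)\sim_1(J;X|ZG)\sim_1(J;XZG|\emptyset)\sim_1(J;V|\emptyset).\qquad\square$$

One application of Lemma 2 still remembers the separate distributions $\nu_{xz}$. A second one remembers only their average.

**Proof of Theorem 3.** Let $\tau=(X;Y|Z)$ have spectrum $\mu$, and put $\nu=\sum_{x,z}p(xz)\nu_{xz}$. This is the distribution of $\ell$ under $\bar p(xyz)=p(xz)p(y|z)$. Since $p=\ell\bar p$, we have $\nu(t)=\mu(t)/t$ for $t>0$, and the remaining mass of $\nu$ lies at $0$. So $\mu$ determines $\nu$.

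Apply Lemma 2 to $\tau$ to obtain $(J;V|\emptyset)$. By assertion 3, the ratio $\ell$ of this new triple at $(j,v)$ equals $v_j$. By assertion 2, $V_j$ has distribution $\nu$ for every $j$. Thus all the distributions that Lemma 2 associates with the new triple are equal to $\nu$.

Apply Lemma 2 again, with any $N'$ that is a common denominator of the probabilities of $V$. We obtain $\tau\sim_{10}(J';V'|\emptyset)$, where $V'$ is a random $N'$-arrangement of $\nu$ and $\Pr(J'=j\,|\,V')=V'_j/N'$. This joint distribution depends only on $\nu$ and $N'$. Choosing the same $N'$ for $\sigma$ and $\tau$ gives $\sigma\sim_{20}\tau$. □

## 5. Soundness of approximate Bayesian networks

We now build a random sequence of value-vectors whose frequencies follow the fitted network exactly, together with a pointer to one vector that follows the data. The local errors become the terms of a single chain rule for the pointer.

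**Lemma 3.** *Let $P\ll Q$ be rational distributions on a finite set, and let $N$ be a common denominator of $Q$. Let $V$ be a random $N$-arrangement of $Q$, and draw $J$ with*
$$\Pr(J=j\,|\,V)=\frac{P(V_j)}{N\,Q(V_j)}.$$
*For a function $S$ on the set, put $S^*=(S(V_1),\dots,S(V_N))$. Then, for all functions $S$ and $R$, the spectrum of $(J;R^*|S^*)$ is the distribution under $P$ of $P(R|S)/Q(R|S)$.*

We call $(J,V)$ the *pointer table* of $(P,Q)$.

**Proof.** In every arrangement, the positions holding $\omega$ receive total probability $P(\omega)$. So $J$ is well defined and $V_J$ has distribution $P$.

Condition on $S^*$. The positions where $S^*$ equals $u$ hold each $\omega\in S^{-1}(u)$ exactly $NQ(\omega)$ times, and the conditional distribution is invariant under permuting these positions. So $V_j$ has conditional distribution $Q(\cdot\,|\,S=S_j^*)$. Averaging, and using $P\ll Q$, we get
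$$\Pr(J=j\,|\,S^*)=\frac{P(S=S^*_j)}{N\,Q(S=S^*_j)}.$$
The same formula holds for the pair $SR$. Dividing, we see that $\Pr(J|S^*R^*)/\Pr(J|S^*)$ is the function $P(R|S)/Q(R|S)$ evaluated at $V_J$. □

**Lemma 4.** *For any attributes $J,B_1,\dots,B_n$, put $e_i=F(J;B_i|B_1\dots B_{i-1})$. Then*
$$F(J;B_1\dots B_n|\emptyset)\le K^2\Big(\sum_ie_i^s\Big)^{1/s}.$$

**Proof.** We may assume that all $e_i$ are finite. Take reals $d_i>e_i$, and put $\Sigma=\sum_id_i^s$ and $w_i=d_i^s/\Sigma$. Place index $i$ at the point $w_1+\dots+w_{i-1}+w_i/2$ of $[0,1)$.

Bisect $[0,1)$ repeatedly. Each interval that contains any indices contains a block $i,\dots,k$ of consecutive ones, to which we attach $F(J;B_i\dots B_k|B_1\dots B_{i-1})$. When a block splits into two nonempty blocks, (C) bounds its value by $K$ times the sum of theirs.

The point of index $i$ is more than $w_i/2$ away from all the others. It is therefore alone after at most $2+\log_2(1/w_i)$ bisections. Since $K^{\log_2(1/w_i)}=w_i^{1-1/s}$ and $d_i=(\Sigma w_i)^{1/s}$,
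$$F(J;B_1\dots B_n|\emptyset)\le K^2\sum_iw_i^{1-1/s}d_i=K^2\,\Sigma^{1/s}.$$
Now let $d_i\to e_i$. □

**Proof of Theorem 2.** Put $E=(\sum_i\varepsilon_i^s)^{1/s}$.

*Step 1: collecting the local errors.* Let $(J,V)$ be the pointer table of $(p,q)$. By Lemma 3, the spectrum of $(J;a_i^*|a_1^*\dots a_{i-1}^*)$ is the distribution under $p$ of
$$\frac{p(a_i|a_1\dots a_{i-1})}{q(a_i|a_1\dots a_{i-1})}=\frac{p(a_i|\rho_i\pi_i)}{p(a_i|\pi_i)}.$$
This is the spectrum of $(a_i;\rho_i|\pi_i)$. By Theorem 3,
$$F(J;a_i^*|a_1^*\dots a_{i-1}^*)\le M^{20}\varepsilon_i.$$
Since $V$ is a renaming of $a_1^*\dots a_n^*$, Lemma 4 gives
$$F(J;V|\emptyset)\le K^2M^{20}E\le M^{22}E.\tag{3}$$

*Step 2: using the independence under $q$.* The tuple $X^*Y^*Z^*$ is a function of $V$. So (D) and (W) give
$$F(J;Y^*|X^*Z^*)\le M^2F(J;V|\emptyset).$$
We have $q(Y|XZ)=q(Y|Z)$. By Lemma 3, the triple on the left has as its spectrum the distribution under $p$ of $p(Y|XZ)/q(Y|Z)$.

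*Step 3: returning to the data.* Let $p'$ be the distribution of $(X,Y,Z)$ in the original table, and put $q'(xyz)=p(xz)q(y|z)$. Since $p\ll q$, this is a well-defined rational distribution and $p'\ll q'$. Let $(J',V')$ be the pointer table of $(p',q')$. From now on, stars refer to $V'$.

We have $p'/q'=p(y|xz)/q(y|z)$. So $(J';V'|\emptyset)$ has the spectrum found in Step 2. Theorem 3 and (W) give
$$F(J';X^*|Y^*Z^*)\le M\,F(J';V'|\emptyset)\le M^{23}F(J;V|\emptyset).$$
Now $q'(x|yz)=p(x|z)$. By Lemma 3, the spectrum of $(J';X^*|Y^*Z^*)$ is the distribution under $p$ of $p(X|YZ)/p(X|Z)$, which is the spectrum of $(X;Y|Z)$. Theorem 3 therefore yields
$$F(X;Y|Z)\le M^{43}F(J;V|\emptyset).\tag{4}$$

Together, (3) and (4) give the first inequality in (1). The second is the power mean inequality, because $1/s-1=\log_2K$. The last assertion holds because $q$ factorizes according to $D$. □

The right-hand sides of (1) are nondecreasing and concave in the errors. So the bound for $d$-separation statements also holds for the maximum, or the average, of $F$ over finitely many attribute-wise discretizations of a table.

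## 6. Optimality of the bound and of the assumptions

**Proposition 2.** *For every $K\ge1$ there is a data-based measure satisfying the $(K,K)$-inequalities with the following property. For every $n\ge2$ and a dense set of error vectors $(\varepsilon_2,\dots,\varepsilon_n)\in[0,\infty)^{n-1}$, some table and DAG have these errors and a $d$-separation statement of degree exactly $(\sum_i\varepsilon_i^s)^{1/s}$.*

The first error $\varepsilon_1$ is always zero.

**Proof.** Let $F=I^{1/s}$, where $I$ is conditional mutual information. By the chain rule, (S), (D) and (W) hold with factor one, and (C) holds with factor $2^{1/s-1}=K$.

Let $a_2,\dots,a_n$ be independent, with entropies $H_2,\dots,H_n$. The possible entropies are dense in $[0,\infty)$. Let $a_1$ be a copy of the whole tuple, and let $D$ have no edges. Then $\varepsilon_i=H_i^{1/s}$ for $i\ge2$, while $F(a_1;a_2\dots a_n|\emptyset)=(\sum_{i\ge2}H_i)^{1/s}$. □

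With equal positive errors, the loss in this example is $(n-1)^{\log_2K}$. So only the constant in (1) can be improved over the whole class.

For an individual measure, the proof identifies the best loss up to a constant. Let $\Lambda_n$ be the least constant such that $F(X;Y|Z)\le\Lambda_n\sum_i\varepsilon_i$ for all tables, all DAGs on $n$ nodes and all their $d$-separation statements. Let $\Gamma_m$ be the least constant such that, in all tables,
$$F(J;B_1\dots B_m|\emptyset)\le\Gamma_m\sum_{i=1}^mF(J;B_i|B_1\dots B_{i-1}).$$

**Corollary 1.** *For a data-based measure satisfying the $(M,K)$-inequalities and for $n\ge2$,*
$$M^{-1}\Gamma_{n-1}\le\Lambda_n\le M^{63}\Gamma_{n-1}.$$

**Proof.** For the lower bound, take the DAG on $J,B_1,\dots,B_{n-1}$ in which $J$ is isolated and the other nodes are completely connected. Apply (S) to its local errors.

For the upper bound, merge $a_1^*$ and $a_2^*$ in Step 1. Since $q(a_1)=p(a_1)$, the triple $(J;a_1^*a_2^*|\emptyset)$ has the spectrum of $(a_2;\rho_2|\pi_2)$. Hence $F(J;V|\emptyset)\le M^{20}\Gamma_{n-1}\sum_i\varepsilon_i$. Now use (4). □

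Next, the inequalities cannot be weakened.

**Proposition 3.** *If a data-based measure has $\Lambda_4\le\Lambda$ for some finite $\Lambda\ge1$, then it satisfies the $(\Lambda^2,\Lambda^2)$-inequalities.*

**Proof.** Store any four attributes as columns in the order $Z,Y,W,X$. Connect the first three completely, and give $X$ the single parent $Z$. The sum of the local errors is $F(X;YW|Z)$. The triples $(YW;X|Z)$, $(X;W|Z)$ and $(X;Y|ZW)$ are $d$-separated. This gives (S), by taking $W$ constant, and also (D) and (W), all with factor $\Lambda$.

Next use the order $Z,X,W,Y$. Give $X$ and $W$ the parent $Z$, and give $Y$ the parents $Z,W$. Then
$$F(X;YW|Z)\le\Lambda\,[F(W;X|Z)+F(Y;X|ZW)].$$
Applying (S) gives (C) with factor $\Lambda^2$. □

Thus every data-based measure has either $\Lambda_4=\infty$, or $\Lambda_n$ bounded by a polynomial in $n$.

## 7. Case study: three kinds of measures

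### 7.1. Distance from independence

Let $T(X;Y|Z)$ be the total variation distance between $p(xyz)$ and $\bar p=p(xz)p(y|z)$. Equivalently,
$$T=\mathbb E_p(1-1/\ell)^+=\mathbb E_{\bar p}(1-\ell)^+.$$
It is symmetric, and marginalization gives (D) with factor one. Consider the three distributions
$$p(xywz),\qquad p(xwz)p(y|wz),\qquad p(xz)p(yw|z).$$
Their pairwise distances are $T(X;Y|ZW)$, $T(X;W|Z)$ and $T(X;YW|Z)$. The triangle inequality gives (C) with factor one and, together with (D), gives (W) with factor two.

For $T$ itself, the familiar argument that replaces one conditional distribution at a time gives an additive bound with a much smaller constant than (1). We use $T$ to show that Theorem 2 cannot be reduced to the case $M=1$ by passing to an equivalent data-based measure.

**Proposition 4.** *There are no constants $c,r>0$ and data-based measure $G$ satisfying the $(1,1)$-inequalities such that $c^{-1}T^r\le G\le c\,T^r$.*

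**Proof.** Suppose that they exist. For positive rational $P,Q$, let $G(P,Q)$ be the value of $G$ on the triple $(J;V|\emptyset)$ of their pointer table. The value of $T$ on that triple is $\frac12\|P-Q\|_1$.

Given a partition $S$, rescale $Q$ on each cell so that the cell gets its $P$-mass, and call the result $Q'$. By Lemma 3, the spectrum of $(J;V|S^*)$ is the distribution of $P/Q'$ under $P$. So Theorem 3 and (W) give $G(P,Q')\le G(P,Q)$. Hence no sequence of rescalings can multiply $\|P-Q\|_1$ by more than $c^{2/r}$.

On $\{0,\dots,2m+1\}$, let $P(j)$ be proportional to $L^j$, for a positive integer $L$. Let $\delta_j$ be the unit mass at $j$, and put $Q_0=P+\eta(\delta_0-\delta_1)$ for a small rational $\eta>0$. For $k=1,\dots,m$, obtain $Q_k$ from $Q_{k-1}$ by rescaling on the cells $\{0,2k\}$, $\{1,\dots,2k-1,2k+1\}$ and the remainder, if nonempty.

As $\eta\to0$, we have $Q_k=P+\eta d_k+O(\eta^2)$, where $d_0=\delta_0-\delta_1$ and
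$$d_k=d_{k-1}-\sum_{\text{cells }C}d_{k-1}(C)\,P(\cdot|C).$$
As $L\to\infty$, $P(\cdot|C)$ tends to $\delta_{\max C}$. By induction, $d_k$ tends to $\delta_0-\delta_1+\sum_{j=1}^k(\delta_{2j+1}-\delta_{2j})$. Taking $L$ large and then $\eta$ small brings $\|P-Q_m\|_1/\|P-Q_0\|_1$ arbitrarily close to $m+1$. For large $m$ this is a contradiction. □

### 7.2. Tail-sensitive degrees

In rule induction, a few records with very strong dependence may matter more than their share of an average. For an integer $r\ge1$, put
$$F_r=\big(\mathbb E_p[((\ln\ell)^+)^r]\big)^{1/r}+T^{1/r}.$$
By Markov's inequality, at most a fraction $(F_r/t)^r$ of the records have $\ln\ell\ge t>0$.

**Proposition 5.** *$F_r$ is a data-based measure satisfying the $(r+2,1)$-inequalities. Hence every independence of a fitted distribution has $F_r$-degree at most $(r+2)^{65}\sum_i\varepsilon_i$.*

**Proof.** Definition 2 and symmetry are clear. Let $\xi,\xi_1,\xi_2$ be $\ln\ell$ for $(X;YW|Z)$, $(X;W|Z)$ and $(X;Y|ZW)$, respectively. Then $\xi=\xi_1+\xi_2$. Norms below are taken under $p$.

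Minkowski's inequality and Section 7.1 give (C) with factor one. The conditional mean $\mathbb E[\xi_2|XZW]$ is a relative entropy, hence nonnegative. So $\xi_1^+\le\mathbb E[\xi^+|XZW]$, which gives (D) with factor one.

From $u^r\le r!\,(e^u-1)$ for $u\ge0$, we get $t\ln^r(1/t)\le r!\,(1-t)$ for $0<t\le1$. Therefore
$$\mathbb E_p[(\xi_1^-)^r]\le r!\,T(X;W|Z)\le r^r\,T(X;YW|Z).$$
Since $\xi_2^+\le\xi^++\xi_1^-$, it follows that $\|\xi_2^+\|_r\le\|\xi^+\|_r+r\,T(X;YW|Z)^{1/r}$. Adding $T(X;Y|ZW)^{1/r}\le2\,T(X;YW|Z)^{1/r}$ gives (W) with factor $r+2$. □

### 7.3. Occurrence-based degrees

Databases, and the rough set approach based on generalized decisions, use only the information about which value-vectors occur [13]. The EMVD for $(X;Y|Z)$ holds if $xyz$ occurs whenever $xz$ and $yz$ do. Call a data-based measure *occurrence-based* if it depends only on the set of occurring vectors $xyz$. Under the relaxed inequalities, such a measure cannot grade violations beyond a constant factor.

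**Proposition 6.** *Let an occurrence-based measure $F$ satisfy the $(M,K)$-inequalities. Then $F$ vanishes whenever the EMVD holds, and $F(\sigma)\le M^{120}F(\tau)$ for any two triples $\sigma,\tau$ that violate it.*

**Proof.** If the EMVD holds, then $p$ and $\bar p=p(xz)p(y|z)$ have the same support. Since $\bar p$ satisfies exact CI, $F=0$.

Otherwise, let $O$ be the support of $p$, and put $\gamma=1-\bar p(O)\in(0,1)$. By Lemma 3 and Theorem 3, the given triple is related by $\sim_{20}$ to $(J;V|\emptyset)$ in the pointer table of $(p,\bar p)$. Replace $p$ by $\bar p(\cdot|O)$, keeping $\bar p$ and $N$. The occurring pairs $(j,v)$ do not change, so neither does $F(J;V|\emptyset)$. The new spectrum is the unit mass at $1/(1-\gamma)$. Consequently, any two triples with the same $\gamma$ are related by $\sim_{60}$.

Now let $Z$ equal $1$ with rational probability $\theta\in(0,1)$, and $0$ otherwise. Given $Z=1$, let $X=Y$ be uniform on $m$ values. Given $Z=0$, let both be constant. Here $\gamma=\theta(1-1/m)$, while the support, and hence $F$, does not depend on $\theta$. For large $m$, this family realizes the values of $\gamma$ of both $\sigma$ and $\tau$. Therefore $\sigma\sim_{120}\tau$. □

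For example, the fraction of spurious tuples in the join of the projections onto $XZ$ and $YZ$ is occurrence-based and takes arbitrarily small positive values. By Propositions 3 and 6, it admits no bound linear in the local errors, already on four attributes.

## 8. Conclusions

For data-based measures, the semi-graphoid inequalities up to constants are necessary and sufficient for $d$-separation to be sound with a loss polynomial in the number of attributes. The optimal exponent over the class is fixed by the contraction constant alone. The guarantee extends to all independences of the fitted network. Auxiliary tables are essential, since reasoning within the original attributes can lose an exponential factor.

The exponent $65$ has not been optimized, and for small networks Theorem 1 can give the better number. The construction uses rational frequencies, so it does not by itself cover arbitrary distributions. It remains open to find the best constant, and to treat general measures that depend on an order or a metric on the attribute values.
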